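# A NECESSARY AND SUFFICIENT CONDITION FOR SELF-CHECKING IDENTIFICATION OF FINITE MIXTURES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Yakowitz [23] proved that the mixing distribution of a finite mixture on Euclidean space can be estimated consistently under three hypotheses: finite mixtures are identifiable in the sense of Teicher [20], the parameter space is σ-compact, and the components depend continuously on the parameter. Later work has obtained rates under smoothness assumptions and has treated particular nonparametric families. In this paper the sample space is an arbitrary measurable space, and continuity and compactness are replaced by a condition on a single component.

Call an estimator *self-checking* if, with probability one, it converges to the truth when the model holds and rejects the model infinitely often when it does not. For a family indexed by a separable metric space we prove (Section 2) that the mixing distribution, including its number of atoms, has a self-checking estimator if and only if finite mixtures are identifiable and the parameter of one unmixed component has a self-checking estimator. If only the second condition holds, our estimator still converges, to one of the mixing distributions which represent the true law. The probability of an error of given size is eventually at most $e^{-a_n}$, for any prescribed $a_n=o(n)$.

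Section 3 recovers Yakowitz's theorem and covers every weakly closed family on a separable metric space. For such a family the least number of components is estimated consistently with no identifiability assumption. Section 4 shows that the check on one component cannot be omitted, that countable mixtures cannot be admitted, and that $o(n)$ cannot be improved. Section 5 concerns empirical Bayes rules.

**1. Introduction.** Let $\mathcal X$ be a measurable space. A *law* is a probability measure, and $P^m\varphi$ is the integral of $\varphi$ under the $m$-fold product of $P$. Let $(\Theta,d)$ be a separable metric space and

$$\mathfrak F=\{P_\theta:\theta\in\Theta\}$$

a family of distinct laws on $\mathcal X$. No regularity of the map $\theta\mapsto P_\theta$ is presupposed. Let $\mathcal G$ consist of the laws $G=\sum_{i=1}^k p_i\delta_{\theta_i}$, with $k$ arbitrary, the $p_i$ positive and the $\theta_i$ distinct, and put $Q(G)=\sum p_iP_{\theta_i}$. Finite mixtures are *identifiable* if $Q$ is one-to-one.

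We give $\mathcal G$ the following separable metric. If $G$ and $G'$ have different numbers of atoms, $\rho(G,G')=1$. Otherwise

$$\rho(G,G')=1\wedge\min_\sigma\max_i\{|p_i-p'_{\sigma(i)}|+d(\theta_i,\theta'_{\sigma(i)})\},$$

where $\sigma$ runs over permutations. Convergence in $\rho$ implies weak convergence, and it requires the number of atoms to be eventually correct.

DEFINITION. Let $\mathfrak E$ be a class of laws on a measurable space $\mathcal Y$, let $\mathfrak M\subset\mathfrak E$, and let $T$ map $\mathfrak M$ into a separable metric space $(S,d)$. Adjoin to $S$ a point $*$ at infinite distance, to be read as "the model is rejected". Measurable maps $T_n:\mathcal Y^n\to S\cup\{*\}$ form a *self-checking estimator of $T$ within $\mathfrak E$* if, for independent observations with law $P$,

(a) $T_n\to T(P)$ almost surely when $P\in\mathfrak M$;

(b) $T_n=*$ infinitely often, almost surely, when $P\in\mathfrak E\setminus\mathfrak M$.

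Let $\mathfrak D$ be the class of laws on $\mathcal X$ which the statistician regards as possible. Whenever a family $\mathfrak F$ is under discussion, we assume that $\mathfrak D$ is convex, contains $\mathfrak F$, and contains every law $P$ such that $P\le cH$ for some $H\in\mathfrak D$ and $c<\infty$. The class of all laws will do, as will the class of laws having a density with respect to a measure which dominates $\mathfrak F$. Our hypothesis on the family does not mention mixtures:

**(F)** *The parameter $P_\theta\mapsto\theta$ has a self-checking estimator within $\mathfrak D$.*

The main result, Theorem 4, says that (F) and identifiability together are necessary and sufficient for $G$ to have a self-checking estimator within $\mathfrak D$.

It is deduced from a statement about labels. A *labelled law* is the law $R$ of a pair $(X,Z)$, where $Z$ takes finitely many positive integer values. Write $\Lambda_k$ for the labelled laws with $Z\le k$, write $\pi R$ for the law of $X$, and let $\mathfrak D^*$ be the set of labelled laws with $\pi R\in\mathfrak D$. A mixture model, with any constraints linking its weights and components, is a subset of $\mathfrak D^*$. Theorem 3 shows that an identifiable parameter which has a self-checking estimator when the labels are seen also has one when they are hidden.

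For parametric families, Leroux [15] proved consistency of penalized likelihood estimators, and Gassiat and van Handel [8] estimated the order of location mixtures without a prior bound. Heinrich and Kahn [11] and Wei, Mukherjee and Nguyen [22] obtained optimal rates for smooth families with compact parameter sets. Miller [17] needs only measurability and identifiability, but obtains consistency only at almost every Euclidean parameter. For nonparametric components, [2] and [3] impose separation conditions. The closest results known to us are those of Ritchie, Vandermeulen and Scott [18] on grouped observations and of Kwon and Mbakop [12] on product mixtures. Section 3 removes hypotheses from both. Unlike several of these papers, we give no rate at which the distance to $G$ shrinks, and our estimator is not offered for computation.

Some of the ideas used are borrowed. Le Cam and Schwartz [13] characterized consistent estimability in general by means of the functions $P\mapsto P^m\varphi$, and Lemma 1 and Corollary 1 below are a variant of their criterion. Choosing the first unrejected member of a list of closed hypotheses is the method of Dembo and Peres [7]; see also [9] and [6]. Ashtiani, Ben-David and Mehrabian [4] search over labellings of the sample to reduce density estimation for mixtures to agnostic density estimation for one component. Theorem 2(ii) is a qualitative relative of the sampling theorems for dense optimization problems in [10] and [1]. What we add is that the criterion for self-checking estimation survives the loss of the labels, and the consequences of this for mixing distributions.

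**2. Construction of the estimator.** Call a set $C$ of laws on $\mathcal Y$ *refutable* if

$$C=\{P:P^{m_r}\varphi_r\le0\text{ for }r=1,2,\dots\}\tag{1}$$

for some bounded measurable functions $\varphi_r$ on $\mathcal Y^{m_r}$. After scaling we may suppose $|\varphi_r|\le1$. Countable intersections of refutable sets are refutable, and each $\Lambda_k$ is refutable. A set is *σ-refutable in $\mathfrak E$* if it is the intersection of $\mathfrak E$ with a countable union of refutable sets. Such sets are closed under countable unions and finite intersections. The form in which we use self-checking is the condition

**(R)** *$T^{-1}(U)$ is σ-refutable in $\mathfrak E$ for every open $U\subset S$.*

LEMMA 1. *If $T$ has a self-checking estimator within $\mathfrak E$, then* (R) *holds.*

PROOF. Put $U_l=\{s\in S:d(s,S\setminus U)\ge1/l\}$, a closed subset of $U$. The set

$$D_{l,N}=\{P:P^\infty[T_n\in U_l\text{ for all }n\ge N]\ge\tfrac12\}\tag{2}$$

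is refutable, because it is the intersection over $M\ge N$ of the sets on which $P^M[T_n\in U_l,\ N\le n\le M]\ge\frac12$. If $T(P)\in U$, then $T(P)$ is interior to some $U_l$, and (a) puts $P$ in $D_{l,N}$ for large $N$. Conversely, if $P\in\mathfrak E\cap D_{l,N}$, then (b) forces $P\in\mathfrak M$, and (a) gives $T(P)\in U_l$. ∎

Since the functions in (1) are merely measurable, we shall approximate them by step functions.

LEMMA 2. *Let $H$ be a law on $\mathcal X$, let $k\ge1$ and $\eta>0$, and let $\varphi_1,\dots,\varphi_q$ be measurable functions of $m$ pairs $(x,z)$, bounded by $1$. There are a finite measurable partition of $\mathcal X$, functions $\psi_r$ bounded by $1$ which depend on each $x$ only through its cell, and a measurable $\Delta:\mathcal X^m\to[0,2]$ with $H^m\Delta\le\eta$, such that*

$$|R^m\varphi_r-R^m\psi_r|\le(\pi R)^m\Delta\qquad(R\in\Lambda_k,\ r\le q).\tag{3}$$

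PROOF. Fixing $r$ and the $m$ labels in $\{1,\dots,k\}$ gives finitely many functions on $\mathcal X^m$. Approximate each in $L^1(H^m)$ by a linear combination of indicators of rectangles, truncated to $[-1,1]$. Take the partition generated by the sides of these rectangles, and let $\Delta$ be the pointwise maximum of the absolute errors. If the approximations are close enough, $H^m\Delta\le\eta$. ∎

THEOREM 1. *If $C_1\supset C_2\supset\cdots$ are refutable subsets of $\Lambda_k$ and $H\in\pi C_l$ for every $l$, then $H\in\pi(\bigcap_l C_l)$.*

PROOF. The formula $R(A\times\{i\})=\int_Ag_i\,dH$ identifies the set $\{R\in\Lambda_k:\pi R=H\}$ with

$$\{g\in L^2(H)^k:g_i\ge0,\ \textstyle\sum g_i=1\}.$$

This is a closed, bounded, convex set in a Hilbert space, so it is weakly compact. For a step function $\psi$ as in Lemma 2, $R^m\psi$ is a polynomial in finitely many integrals $\int_Ag_i\,dH$ and is therefore weakly continuous. By (3), every $R^m\varphi$ is a uniform limit of such polynomials on this set, and so is weakly continuous too. The $C_l$ thus cut out a decreasing sequence of nonempty compact sets, which have a common point. ∎

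Next we test, from unlabelled observations, whether $H\in\pi C$. Let $C\subset\Lambda_k$ be given by (1), and let $0\le b_n=o(n)$. For $z\in\{1,\dots,k\}^n$, let $R_{n,z}$ be the empirical law of the pairs $(X_t,z_t)$, $t\le n$. Say that the sample *passes* $C$ if there is a $z$ for which

$$R_{n,z}^{m_r}\varphi_r\le\epsilon_{n,r}\equiv m_r^2/n+m_r\{2(b_n+r)/n\}^{1/2}\qquad\text{for all }r.\tag{4}$$

This is a measurable event. With a later use in view, we do not require the observations to be identically distributed. The symbol $\|\cdot\|$ denotes the total variation norm.

THEOREM 2. *Let $X_1,X_2,\dots$ be independent.*

(i) *If there are labels $Z_t$ such that the pairs $(X_t,Z_t)$, $t\le n$, are independent and the average of their laws belongs to $C$, then the sample fails $C$ with probability at most $e^{-b_n}$.*

(ii) *Let $\bar H_n$ be the average of the laws of $X_1,\dots,X_n$. If $\|\bar H_n-H\|\to0$ and $H\notin\pi C$, there is a $c>0$ such that, for all large $n$, the sample passes $C$ with probability at most $e^{-cn}$.*

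PROOF. Suppose that $n$ independent variables have empirical law $P_n$ and average law $\bar P$, and that $|\varphi|\le1$. Then

$$|EP_n^m\varphi-\bar P^m\varphi|\le m^2/n.\tag{5}$$

Indeed, both sides of the difference are averages over $m$-tuples of indices. They agree on tuples without repetition, and the remaining tuples form a fraction at most $m^2/(2n)$. Also, changing one variable changes $P_n^m\varphi$ by at most $2m/n$.

We use the bounded differences inequality [16]: if a function $f$ of $n$ independent variables changes by at most $\gamma$ when one of them is changed, then $\Pr[f-Ef>u]\le\exp\{-2u^2/(n\gamma^2)\}$.

(i) Take $z_t=Z_t$. By (5) and this inequality, the $r$th condition in (4) fails with probability at most $e^{-b_n-r}$. Now sum over $r$.

(ii) The sets $\{R\in\Lambda_k:R^{m_r}\varphi_r\le1/q,\ r\le q\}$ are refutable and decrease to $C$ as $q\to\infty$. By Theorem 1 there is a $q$ such that

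$$\Phi(R)\equiv\max_{r\le q}R^{m_r}\varphi_r>1/q\qquad\text{whenever }R\in\Lambda_k,\ \pi R=H.\tag{6}$$

Give $\varphi_1,\dots,\varphi_q$ a common number $m$ of arguments by adding dummy ones, and apply Lemma 2 with $\eta=1/(8q)$. Let $H_n$ be the empirical law of the sample, and put

$$W=H_n^m\Delta+m\sum_A|H_n(A)-H(A)|,$$

the sum being over the cells of the partition.

Consider any labelling $z$. Let $w_A(i)$ be the fraction of the sample points in $A$ which have label $i$; if $A$ contains none, take any probability vector on $\{1,\dots,k\}$. Define $R$ by drawing $X$ from $H$ and then drawing its label from $w_A$, where $A$ is the cell of $X$. Then $\pi R=H$. The laws of (cell, label) under $R$ and under $R_{n,z}$ are at $\ell^1$ distance $\sum_A|H_n(A)-H(A)|$, so $R^m\psi_r$ and $R_{n,z}^m\psi_r$ differ by at most $m$ times this sum. Applying (3) to $R$ and to $R_{n,z}$, we obtain

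$$1/q<\Phi(R)\le\Phi(R_{n,z})+\eta+W.\tag{7}$$

The variable $W$ does not depend on $z$. By (5), applied to $\Delta-1$, and the convergence of $\bar H_n$, we have $EW\le2\eta$ for large $n$. Changing one observation changes $W$ by at most $4m/n$. Hence, for large $n$, $W\le3\eta$ except with probability $\exp\{-n\eta^2/(8m^2)\}$. When $W\le3\eta$, (7) gives $\Phi(R_{n,z})>1/(2q)$ for all $z$ at once. Since $\epsilon_{n,r}\to0$ for each $r\le q$, the sample then fails $C$ if $n$ is large. ∎

In particular, for independent observations with a common law $H$, the test decides wrongly whether $H\in\pi C$ with probability at most $e^{-b_n}$ for all large $n$.

*Algorithm for estimation from unlabelled observations.*

*Conditions.* $\mathfrak D$ is any class of laws on $\mathcal X$, $\mathfrak M\subset\mathfrak D^*$, and $T:\mathfrak M\to S$ satisfies (R) in $\mathfrak D^*$. By Lemma 1, this is so whenever $T$ has a self-checking estimator within $\mathfrak D^*$ based on labelled observations. A sequence $0\le a_n=o(n)$ is prescribed.

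*Step 1.* For each $l\ge1$, cover $S$ by countably many open sets of diameter at most $1/l$. Applying (R) and intersecting with the sets $\Lambda_k$, obtain refutable sets $E_{l,1},E_{l,2},\dots$, each contained in some $\Lambda_k$, such that

$$\mathfrak D^*\cap\bigcup_jE_{l,j}=\mathfrak M,\qquad\operatorname{diam}T(E_{l,j}\cap\mathfrak M)\le1/l.\tag{8}$$

Choose also refutable sets $K_1,K_2,\dots$, each contained in some $\Lambda_k$, which cover $\mathfrak M$ and satisfy

$$\mathfrak D\cap\pi K_j=\pi(K_j\cap\mathfrak M).\tag{9}$$

By (8), the choice $K_j=E_{1,j}$ is always available.

*Step 2.* For a finite sequence $s=(s_1,\dots,s_l)$ of positive integers put

$$C_s=K_{s_1}\cap E_{2,s_2}\cap\dots\cap E_{l,s_l}.$$

Call $s$ *admissible* if $C_s$ meets $\mathfrak M$. For each admissible $s$, fix a point $\tau_s\in T(C_s\cap\mathfrak M)$ and a test (4) of $C_s$ with $b_n=a_n+a_{n+1}+n^{1/2}$.

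*Step 3.* Given $n$ observations, build a sequence $\hat s(n)$, starting from the empty one. At each stage append the least $j\le n$ for which the lengthened sequence is admissible and the sample passes its test. Stop when there is no such $j$, or when the length is $n$. If $\hat s(n)$ and $\hat s(n-1)$ are nonempty and have the same first entry, put $\hat T_n=\tau_{\hat s(n)}$. Otherwise put $\hat T_n=*$.

Each $\hat T_n$ is measurable and takes finitely many values.

THEOREM 3. *Under the conditions of the algorithm, to each $H\in\pi\mathfrak M$ there corresponds an $R_H\in\mathfrak M$ with $\pi R_H=H$, such that $\hat T_n$ is a self-checking estimator of $H\mapsto T(R_H)$ within $\mathfrak D$. For every $H\in\pi\mathfrak M$ and $\epsilon>0$,*

$$H^n[d(\hat T_n,T(R_H))>\epsilon]\le e^{-a_n}\qquad\text{for all large }n.\tag{10}$$

*Moreover, $R_H$ belongs to the first $K_j$ for which $H\in\pi K_j$.*

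PROOF. For $H\in\mathfrak D$ we have

$$H\in\pi C_s\quad\text{implies}\quad H\in\pi(C_s\cap\mathfrak M).\tag{11}$$

For sequences of length one this is (9), and for longer ones it follows from (8). In particular, passing over an inadmissible sequence is never a wrong decision.

Let $H\in\pi\mathfrak M$. Define $s_1$ as the least $j$ with $H\in\pi K_j$, and $s_{l+1}$ as the least $j$ with $H\in\pi C_{(s_1,\dots,s_l,j)}$. These indices exist by (11), since the $K_j$ cover $\mathfrak M$ and so do the $E_{l+1,j}$. By Theorem 1, some $R_H$ with marginal $H$ belongs to all the sets $C_{(s_1,\dots,s_l)}$. By (8), $R_H\in\mathfrak M$.

Fix $l\ge2$. Consider the tests at size $n$ of the admissible sequences $(s_1,\dots,s_{i-1},j)$ with $i\le l$ and $j\le s_i$, together with the tests at size $n-1$ of the admissible sequences $(j)$ with $j\le s_1$. Their number $M$ does not depend on $n$. If all of them decide correctly and $n$ is large, then $\hat s(n)$ begins with $s_1,\dots,s_l$ and $\hat s(n-1)$ begins with $s_1$. In that case $\hat T_n$ and $T(R_H)$ both lie in $T(E_{l,s_l}\cap\mathfrak M)$, and so are within $1/l$ of each other. Theorem 2 therefore gives, for large $n$,

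$$H^n[d(\hat T_n,T(R_H))>1/l]\le M\exp\{-a_n-(n-1)^{1/2}\}.$$

This proves (10) and, by the Borel–Cantelli lemma, almost sure convergence.

Finally let $H\in\mathfrak D\setminus\pi\mathfrak M$. By (9), $H$ lies in no $\pi K_j$. By Theorem 2(ii), almost surely each $K_j$ is passed only finitely often. The first entry of $\hat s(n)$ therefore cannot be eventually defined and constant, so $\hat T_n=*$ infinitely often. ∎

COROLLARY 1. *A parameter has a self-checking estimator within $\mathfrak E$ if and only if it satisfies* (R).

PROOF. Necessity is Lemma 1. For sufficiency apply Theorem 3 with $\mathfrak D=\mathfrak E$, giving every observation the label $1$. ∎

The same tools yield an exact condition for ordinary strong consistency: a false labelling must not lead the labelled estimator to settle away from the truth.

COROLLARY 2. *Let $\mathfrak M$ be a set of labelled laws, and suppose that $T(R)$ depends on $R\in\mathfrak M$ only through $\pi R$. Then $T$ has a strongly consistent estimator from unlabelled observations if and only if it has an estimator $T_n$ from labelled observations, with values in $S\cup\{*\}$, which is strongly consistent on $\mathfrak M$ and has the following property. Under any labelled law with the same marginal as some $R\in\mathfrak M$, the sequence $T_n$ almost surely has $*$ or $T(R)$ as a cluster point.*

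PROOF. Necessity follows by ignoring the labels. For sufficiency, note first that $\pi C$ is refutable whenever $C\subset\Lambda_k$ is. Indeed, by Theorem 2 with $b_n=n^{1/2}$,

$$\pi C=\{H:H^n[\text{the sample fails }C]\le e^{-b_n}\text{ for all }n\}.$$

Given an open $U$, form the sets (2) from $T_n$, and let $R\in\mathfrak M$. If $T(R)\in U$, then $R$ lies in some $D_{l,N}\cap\Lambda_k$. Conversely, if $\pi R\in\pi(D_{l,N}\cap\Lambda_k)$, the cluster point property gives $T(R)\in U_l\subset U$. Thus the parameter $\pi R\mapsto T(R)$ satisfies (R) in $\mathfrak E=\pi\mathfrak M$, and Corollary 1 applies. ∎

We now return to the family $\mathfrak F$, with $\mathfrak D$ as in Section 1. By Corollary 1, (F) says that $\{P_\theta:\theta\in U\}$ is σ-refutable in $\mathfrak D$ for every open $U\subset\Theta$.

THEOREM 4. (i) *Suppose that* (F) *holds and $0\le a_n=o(n)$. Then one can choose $G_H\in Q^{-1}(H)$ for each $H\in Q(\mathcal G)$ so that $G_H$ has a self-checking estimator $G_n$ within $\mathfrak D$, in the metric $\rho$. For each such $H$ and each $\epsilon>0$, it satisfies $H^n[\rho(G_n,G_H)>\epsilon]\le e^{-a_n}$ for all large $n$.*

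(ii) *If in addition $\mathfrak F=B\cap\mathfrak D$ with $B$ refutable, then $G_H$ can be taken to have the fewest atoms of any member of $Q^{-1}(H)$.*

(iii) *The mixing distribution has a self-checking estimator within $\mathfrak D$, in the metric $\rho$, if and only if finite mixtures are identifiable and* (F) *holds.*

PROOF. (i) Let $\mathfrak M$ consist of the labelled laws $\sum_{i=1}^kp_i(P_{\theta_i}\times\delta_i)$ with positive weights and distinct $\theta_i$, and let $T$ send such a law to $\sum p_i\delta_{\theta_i}$. Since $\mathfrak D$ is convex, $\mathfrak M\subset\mathfrak D^*$. By Theorem 3 it suffices to verify (R).

For a labelled law $R$, put $p_i(R)=R[Z=i]$. When this is positive, let $R_i$ be the conditional law of $X$ given $Z=i$. If $R\in\mathfrak D^*$ then $R_i\in\mathfrak D$, because $R_i\le\pi R/p_i(R)$. For a refutable set $B$ of laws on $\mathcal X$, the set

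$$B^{(i)}=\{R:p_i(R)=0\text{ or }R_i\in B\}$$

is refutable. To see this, multiply each function $\varphi(x_1,\dots,x_m)$ defining $B$ by the indicator that all $m$ labels equal $i$. The integral of the product is $p_i(R)^mR_i^m\varphi$.

A *box* is specified by an integer $k$, rationals $0<\alpha_i<\beta_i$, and disjoint sets $U_1,\dots,U_k$ from a fixed countable base of $\Theta$. It consists of the $G=\sum_{i\le k}p_i\delta_{\theta_i}\in\mathcal G$ with $p_i\in[\alpha_i,\beta_i]$ and $\theta_i\in U_i$. By (F), write $\{P_\theta:\theta\in U_i\}=\mathfrak D\cap\bigcup_jB_{i,j}$ with each $B_{i,j}$ refutable. Associate with the box the countably many refutable sets

$$E=\{R\in\Lambda_k:\alpha_i\le p_i(R)\le\beta_i\text{ and }R\in B_{i,j_i}^{(i)}\text{ for all }i\le k\}.\tag{12}$$

Every $R\in E\cap\mathfrak D^*$ belongs to $\mathfrak M$ and has $T(R)$ in the box. Conversely, suppose that $R\in\mathfrak M$ and that $T(R)$ lies in an open set $U\subset\mathcal G$. Then $R$ belongs to a set (12) associated with a box inside $U$, and we may arrange that $\alpha_i<p_i(R)<\beta_i$. There are countably many boxes, so (R) holds.

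(ii) In Step 1 take $K_k=\Lambda_k\cap B^{(1)}\cap\dots\cap B^{(k)}$. These sets cover $\mathfrak M$. If $R\in K_k$ and $\pi R\in\mathfrak D$, the components of $R$ with positive weight belong to $\mathfrak F$. Merging equal components and renumbering gives a member of $K_k\cap\mathfrak M$ with the same marginal. This proves (9), and shows that $\mathfrak D\cap\pi K_k$ is the set of mixtures of at most $k$ members of $\mathfrak F$. The last assertion of Theorem 3 now gives the result.

(iii) Sufficiency follows from (i). Conversely, a consistent estimator $G_n$ can exist only if $Q$ is one-to-one. Suppose that $G_n$ is self-checking. Put $\hat\theta_n=\theta$ when $G_n=\delta_\theta$, and $\hat\theta_n=*$ otherwise. Under $P_\theta$, we have $\hat\theta_n\to\theta$. A law in $\mathfrak D\setminus\mathfrak F$ is either not a finite mixture or a mixture with at least two atoms. In both cases $\hat\theta_n=*$ infinitely often, almost surely. Hence (F) holds. ∎

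In [23] the component which produces each observation is drawn independently of the past. That assumption can also be removed.

THEOREM 5. *Suppose that* (F) *holds and finite mixtures are identifiable. There is an estimator $G_n$ with the following property. Let $G=\sum_{i\le k}p_i\delta_{\theta_i}\in\mathcal G$, let $z_1,z_2,\dots$ be any sequence in $\{1,\dots,k\}$ in which each $i$ has limiting frequency $p_i$, and let the $X_t$ be independent with laws $P_{\theta_{z_t}}$. Then $\rho(G_n,G)\to0$ almost surely.*

PROOF. Let $E_{l,1},E_{l,2},\dots$ list the sets (12) which meet $\mathfrak M$ and come from boxes of diameter at most $1/l$. Pick $\tau_{l,j}\in T(E_{l,j}\cap\mathfrak M)$, and use the tests (4) with $b_n=n^{1/2}$. Let $\hat\jmath_l$ be the least $j\le n$ such that the sample passes $E_{l,j}$, and put $\hat\tau_l=\tau_{l,\hat\jmath_l}$. In the manner of Lepskii [14], let $L$ be the largest integer not exceeding $n$ such that $\hat\tau_1,\dots,\hat\tau_L$ are defined and

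$$\rho(\hat\tau_l,\hat\tau_{l'})\le1/l+1/l'\qquad(l,l'\le L).$$

Put $G_n=\hat\tau_L$, or $*$ if there is no such $L$.

Fix $l$. The labelled law $\sum p_i(P_{\theta_i}\times\delta_i)$ lies in some $E_{l,j}$ with $\alpha_i<p_i<\beta_i$. The average law of the pairs $(X_t,z_t)$, $t\le n$, has the same components, and its weights tend to the $p_i$. It therefore lies in this $E_{l,j}$ for all large $n$. By Theorem 2(i), almost surely $\hat\jmath_l\le j$ eventually. By Theorem 2(ii), applied to the finitely many earlier sets, almost surely $Q(G)\in\pi E_{l,\hat\jmath_l}$ eventually. Identifiability then places $G$ in the corresponding box, so $\rho(\hat\tau_l,G)\le1/l$.

As this holds for every $l$, almost surely $L\to\infty$, and for each $l$ we eventually have $\rho(G_n,G)\le3/l$. ∎

By conditioning on the labels, Theorem 5 covers observations governed by any hidden ergodic process with finitely many states. No rate of mixing is needed.

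**3. Families to which the algorithm applies.** Condition (R) involves no topology on the sample space, but a topology often makes it easy to verify. In this section the sample space is a separable metric space with its Borel sets. The weak topology on its laws is then separable and metrizable.

THEOREM 6. (i) *Weakly closed sets of laws are refutable.*

(ii) *If $\mathfrak M$ is a countable union of sets which are weakly closed relative to $\mathfrak E$, and $T$ is weakly continuous on each of them, then* (R) *holds.*

(iii) *If* (F) *holds and $\mathfrak F$ is dominated by a σ-finite measure, then* (F) *also holds for the metric $d(\theta,\theta')+\|P_\theta-P_{\theta'}\|$.*

PROOF. (i) The sets $\{P:\sum_{j\le J}(Pf_j-c_j)^2<\epsilon\}$, with the $f_j$ bounded and continuous, form a base. Every open set is a countable union of them. The complement of such a set is $\{P:P^2\varphi\le0\}$, where

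$$\varphi(y,y')=\epsilon-\sum_j(f_j(y)-c_j)(f_j(y')-c_j).$$

(ii) The part of $T^{-1}(U)$ in each piece is relatively open there. It is therefore a countable union of sets closed relative to $\mathfrak E$, and (i) applies.

(iii) The new metric is separable, because $L^1$ of the dominating measure is separable. Its open sets are countable unions of intersections of $d$-open sets with open variation balls. An open variation ball is a countable union of closed ones. These are weakly closed, since $\|P-P'\|$ is the supremum of $|Pf-P'f|$ over continuous $f$ bounded by $1$. ∎

*The families of* [23]. Let $\Theta$ be σ-compact and $\theta\mapsto P_\theta$ weakly continuous. On each compact subset of $\Theta$ this map is a homeomorphism onto a closed set, so (F) holds within the class of all laws. Theorem 4 thus contains Yakowitz's theorem. It adds that the number of atoms is eventually correct, that the bound $e^{-a_n}$ holds, and that in a dominated family the components can be recovered in variation. It also applies to the binomial and uniform families, which lack identifiability. For these the estimator converges to one representation of the true law.

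*Closed families.* Let $\mathfrak F$ be any family which is weakly $F_\sigma$ relative to $\mathfrak D$, indexed by itself under the Prohorov metric. Then (F) holds, with no assumption of compactness or finite dimension. If $\mathfrak F$ is relatively closed, Theorem 4(ii) applies as well. In that case, *the least number of components is estimated strongly consistently at every finite mixture, and so are the weights and components whenever the shortest representation is unique.* If $\mathfrak F$ is dominated, the components converge in $L^1$. We mention two instances.

The product laws on a Euclidean space form a closed family. For their mixtures, the estimator of [12] is consistent for the number of components under a linear independence condition, and otherwise for a lower bound. Theorem 4 recovers the least number of components with no such condition. Taking $\mathfrak D$ to be the absolutely continuous laws, it also recovers the component densities in $L^1$ whenever the shortest representation is unique, with no conditions on smoothness, tails or separation.

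The $N$-fold powers of laws on a Euclidean space also form a closed family. Its mixtures are the grouped observation models of [21]. In [18] the components are estimated in $L^1$ when the shortest representation is unique, its length is known, and the densities are square integrable. Theorem 4 gives strong $L^1$ consistency with the length unknown and the densities arbitrary.

**4. Examples which delimit the theorems.** Condition (F) is not necessary for ordinary consistency, which is inherited by every subfamily. We show, however, that it cannot be weakened to ordinary consistency for one component.

We use a classical category argument (cf. [13]). Suppose that $\mu\mapsto H_\mu$ is continuous in variation on a nonempty complete metric space, and that a bounded real function $f(\mu)$ can be estimated consistently from samples of $H_\mu$. The expectations of the truncated estimators are continuous in $\mu$ and converge pointwise to $f$. By Baire's theorem, $f$ has a point of continuity.

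EXAMPLE 1. *The check cannot be omitted.* For $(\mu,u)\in[0,1]^2$, let $P_{\mu,u}$ be the product of $N(\mu,1)$ and the Bernoulli law with mean $u$. Enumerate the rationals of $[0,1]$ as $q_1,q_2,\dots$, and put $u_j=\frac14+\frac1{8j}$. Let $\Theta$ consist of the points $(\mu,0)$ and $(\mu,1)$ for irrational $\mu$, together with the points $(q_j,u_j)$ and $(q_j,1-u_j)$. The latter points form a discrete set, so $\Theta$ is a $G_\delta$.

The family is continuous, and the sample mean estimates its parameter. Its finite mixtures are identifiable, because normal translates are linearly independent [24] and the two Bernoulli laws attached to each $\mu$ are distinct.

Let $G_\mu$ put mass $\frac12$ on each of the two points of $\Theta$ above $\mu$. Then $Q(G_\mu)=P_{\mu,1/2}$ is continuous in variation. But $\int u(1-u)\,dG_\mu$ equals $0$ for irrational $\mu$ and is at least $\frac3{16}$ for rational $\mu$, so it is nowhere continuous. Hence no estimator of $G$ is consistent, even in probability for weak convergence, and even when $G$ is known to have two atoms of equal mass.

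The same laws show that the extra hypothesis in Theorem 4(ii) cannot be dropped. Take the σ-compact parameter set consisting of $[0,1]\times\{0,1\}$ and the points $(q_j,\frac12)$. The least number of components of $P_{\mu,1/2}$ is $1$ for rational $\mu$ and $2$ for irrational $\mu$, so it cannot be estimated consistently.

EXAMPLE 2. *Countable mixtures cannot be admitted.* For a set $\omega$ of positive integers, put $x(\omega)=\sum_{n\in\omega}3^{-n}$. Let $\omega_i$ consist of the $i$ smallest elements of $\omega$, or of all of them if there are fewer. Define

$$H_\omega=\sum_{i\ge0}2^{-i-1}N(2i+x(\omega_i),1).$$

Let $\mathfrak F$ consist of the laws $N(2|\omega|+x(\omega),1)$ and $H_\omega$, for all finite $\omega$. This family is countable. Indexed by the integers, it meets the continuity and compactness conditions of [23].

All its mixtures, finite or not, are identifiable. Indeed, if an absolutely summable combination of its members vanishes, then so does the corresponding signed measure of normal means, by Fourier transformation. For finite $\omega$, the mean $2(|\omega|+1)+x(\omega)$ occurs in $H_\omega$ and in no other member. So the coefficients of the $H_\omega$ vanish, and then so do the rest.

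The map $\omega\mapsto H_\omega$ is continuous in variation on $\{0,1\}^{\mathbb N}$. For infinite $\omega$, $H_\omega$ is a countable mixture giving weight $\frac12$ to $N(0,1)$. For finite $\omega$, it is itself a member of $\mathfrak F$, and that weight is $0$. Both kinds of $\omega$ are dense, so this weight has no consistent estimator.

EXAMPLE 3. *The exponent $o(n)$ cannot be improved.* We follow Bahadur's argument [5]. Take the normal family indexed by mean and variance, and let $H=N(0,2)=Q(G)$. Let $Y$ be standard normal, and let $Y_j\to Y$ in mean square, each $Y_j$ taking finitely many values. The law $H_j=E\,N(Y_j,1)$ is a finite mixture, and its mixing distribution is at $\rho$-distance $1$ from $G$. By convexity, the Kullback–Leibler divergence satisfies

$$K(H_j,H)\le\tfrac12E(Y_j-Y)^2\to0.$$

For any estimator consistent in $\rho$, the event $A_n=[\rho(G_n,G)>\frac12]$ has $H_j^n(A_n)\to1$. The data processing inequality gives

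$$nK(H_j,H)\ge H_j^n(A_n)\log\{1/H^n(A_n)\}-\log2.$$

Letting $n\to\infty$ and then $j\to\infty$, we find that $n^{-1}\log H^n(A_n)\to0$. Thus no consistent estimator has exponentially small error probability at $G$.

**5. Application to empirical Bayes rules.** In the problem of Robbins [19], a rule $g$ chooses an action from an observation and has risk

$$r(G,g)=\sum_ip_i\int\ell(g(x),\theta_i)\,dP_{\theta_i}(x).$$

Suppose that the loss $\ell$ is bounded, measurable in the action, and continuous in $\theta$ uniformly over actions. Suppose also that $\mathfrak F$ is a dominated family on a separable metric space, satisfies (F), and has identifiable finite mixtures.

By Theorems 4 and 6(iii), there is an estimator $G_n$ whose weights and atoms converge almost surely and whose components converge in variation. Therefore

$$\sup_g|r(G_n,g)-r(G,g)|\to0\quad\text{almost surely}.$$

Choose $g_n$ to come within $1/n$ of the Bayes risk against $G_n$, and arbitrarily when $G_n=*$. This raises no question of measurability, since $G_n$ takes finitely many values. Then $r(G,g_n)$ tends almost surely to the Bayes risk against $G$, for every $G\in\mathcal G$. The application made in [23] thus extends to these families, finite dimensional or not. By Theorem 5, it remains valid when the components are selected by any sequence having the weights of $G$ as limiting frequencies.

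## REFERENCES

[1] Alon, N., Fernandez de la Vega, W., Kannan, R. and Karpinski, M. (2003). Random sampling and approximation of MAX-CSPs. *J. Comput. System Sci.* **67** 212–243.

[2] Aragam, B., Dan, C., Xing, E. P. and Ravikumar, P. (2020). Identifiability of nonparametric mixture models and Bayes optimal clustering. *Ann. Statist.* **48** 2277–2302.

[3] Aragam, B. and Yang, R. (2023). Uniform consistency in nonparametric mixture models. *Ann. Statist.* **51** 362–390.

[4] Ashtiani, H., Ben-David, S. and Mehrabian, A. (2018). Sample-efficient learning of mixtures. *Proc. AAAI Conf. Artificial Intelligence* **32**. arXiv:1706.01596.

[5] Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* **22** 229–252.

[6] Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

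[7] Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[8] Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* **59** 1115–1128.

[9] Genin, K. and Kelly, K. T. (2017). The topology of statistical verifiability. *Proc. TARK 2017*, EPTCS **251** 236–250.

[10] Goldreich, O., Goldwasser, S. and Ron, D. (1998). Property testing and its connection to learning and approximation. *J. ACM* **45** 653–750.

[11] Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

[12] Kwon, C. and Mbakop, E. (2021). Estimation of the number of components of nonparametric multivariate finite mixture models. *Ann. Statist.* **49** 2178–2205.

[13] Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* **31** 140–150.

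[14] Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[15] Leroux, B. G. (1992). Consistent estimation of a mixing distribution. *Ann. Statist.* **20** 1350–1360.

[16] McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics, 1989* 148–188. Cambridge Univ. Press.

[17] Miller, J. W. (2022). Consistency of mixture models with a prior on the number of components. arXiv:2205.03384.

[18] Ritchie, A., Vandermeulen, R. A. and Scott, C. (2020). Consistent estimation of identifiable nonparametric mixture models from grouped observations. *Adv. Neural Inform. Process. Systems* **33**. arXiv:2006.07459.

[19] Robbins, H. (1964). The empirical Bayes approach to statistical decision problems. *Ann. Math. Statist.* **35** 1–20.

[20] Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* **34** 1265–1269.

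[21] Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* **47** 2704–2733.

[22] Wei, Y., Mukherjee, S. and Nguyen, X. (2023). Minimum Φ-distance estimators for finite mixing measures. arXiv:2304.10052.

[23] Yakowitz, S. (1969). A consistent estimator for the identification of finite mixtures. *Ann. Math. Statist.* **40** 1728–1735.

[24] Yakowitz, S. and Spragins, J. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* **39** 209–214.
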